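# A short derivation of the spectral form factor of a minimal quantum glass model

Claude

*Autonomous unpublished manuscript*

## Abstract

The block Rosenzweig-Porter model consists of $P$ independent GUE blocks, of total size $N$, coupled by a GUE matrix whose entries have variance $\lambda^2N^{-\gamma}$. Barney, Winer, Baldwin, Swingle and Galitski calculated its spectral form factor using supersymmetry. We give an elementary proof of their formula, based on the observation that the limiting generating function of one block is the Laplace transform of a probability distribution. We take $\gamma>1$ and measure the form factor through a smooth, slowly shrinking window around an energy in the bulk of the spectrum. The formula then holds with vanishing relative error whenever $N$ and the time both tend to infinity, for any number and size of blocks.

## 1 Introduction

The energy levels of a chaotic quantum system are correlated like the eigenvalues of a random matrix. If the system has many weakly coupled sectors, as a glass does, this takes a long time to become visible. The spectral form factor (SFF) first resembles that of several independent matrices, and only later that of a single one.

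Barney et al. [1] studied this crossover in a block version of the Rosenzweig-Porter ensemble [2,3]. The Hamiltonian of their block Rosenzweig-Porter (BRP) model is

$$H=A+V,\qquad A=\bigoplus_{i=1}^P A^{(i)},\qquad N=PM. \tag{1}$$

Each $A^{(i)}$ is drawn from the Gaussian Unitary Ensemble (GUE) of size $M$, with entries of variance $1/M$. The matrix $V$ is a GUE matrix of size $N$, with entries of variance $\sigma=\lambda^2N^{-\gamma}$. All of them are independent.

The case of two blocks goes back to Guhr and Weidenmüller [4] and Pandey [5]. The factorization of the generating function over any number of blocks appears in Guhr and Papenbrock [6]. The main result of Ref. [1] is an explicit SFF for every $P$, for $\gamma>1$, large $M$ and times $t\gg1$. It is derived from a supersymmetric sigma model, an integral over $U(2|2)$, and two different selections of saddle points, one up to the Thouless time and one after it. The disconnected part is assumed to be negligible, and the error in the final result is not estimated.

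We prove that formula, Eq. (3) below, for the windowed SFF at a bulk energy. There are three steps.

1. The law of total variance expresses the connected SFF exactly through the generating function of one block, Eq. (10).
2. Lagrange interpolation reduces this function to averages of a single ratio of determinants, Eq. (13).
3. Its limit is the Laplace transform of a random time, and the $P$ blocks add $P$ independent copies of that time, Eq. (17).

One contour serves on both sides of the Thouless time, and the only asymptotic input is Laplace's method for one ordinary integral. Positivity also makes the error easy to control uniformly in $P$ and $M$.

Several ingredients are known. Like Ref. [1], we start from the residue method of Brézin and Hikami [7] and Kunz and Shapiro [8]; see also Ref. [9]. Duits and Johansson [10] separated the fluctuations due to the initial spectrum from those due to the Gaussian perturbation, for mesoscopic statistics with independent initial levels. Identity (12) is due to Fyodorov and Strahov [11]; see also Refs. [12,13]. The proof we include is a version of the Cauchy-Vandermonde argument found in Ref. [14]. To our knowledge, the probabilistic formula and the uniform error bound are new.

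Section 2 defines the SFF and states the result. Section 3 performs the average over $V$. Section 4 averages over the blocks, evaluates the SFF and bounds the error. Section 5 concludes, and the Appendix contains the asymptotics of one block.

## 2 Review of the spectral form factor

For a filter function $f$, the connected SFF is

$$\mathrm{SFF}(t,f)=\operatorname{Var}\operatorname{tr}\big[f(H)e^{itH}\big].$$

The unfolded SFF at energy $x$ is the Fourier transform of the connected pair correlation near $x$, divided by the level density. We use the filter to make "near $x$" precise. Fix a nonzero function $f_0$ whose Fourier transform is smooth and supported in $[-1,1]$. For $t>0$ set

$$w=\min(t,N)^{-\kappa},\qquad f(E)=f_0\Big(\frac{E-x}{w}\Big),\qquad K_N(x,t)=\frac{\mathrm{SFF}(t,f)}{Np(x)\int|f|^2}. \tag{2}$$

As in Ref. [1], $p$ is the mean eigenvalue density of one block of size $M$, normalized to have integral one. We write

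$$h=2\pi Mp(x),\qquad t_H=Ph,\qquad \beta=\sigma t,\qquad \theta=\beta t_H .$$

Thus $h$ and $t_H$ are the block and full Heisenberg times, and $\theta$ is the time in units of the Thouless time.

**Theorem.** *Fix $\gamma>1$, $\lambda>0$, $x\in(-2,2)$, $0<\kappa\le\frac18\min(1,\gamma-1)$, and $f_0$ as above. As $\min(t,N)\to\infty$, uniformly over all factorizations $N=PM$,*

$$K_N(x,t)=\big(1+O(w^{1/5})\big)K,$$

*where*

$$K=\min\Big(\frac t{t_H},1\Big)-\frac{2e^{-\theta}}{\theta}\sum_{j=0}^P(-1)^j\binom Pj e^{\beta(jh-|t-jh|)}\sum_{k=0}^{P-2}J(j,k)\big(-\beta|t-jh|\big)^k, \tag{3}$$

$$J(j,k)=\frac{2^{k-2(P-1)}}{k!}\sum_{l=0}^{P-2-k}2^{l}\binom{2(P-1-j)}{l}\binom{1-P}{P-2-k-l}.$$

In the variables $u=t/p(x)$ and $\Lambda=\lambda p(x)$ we have $\theta=2\pi\Lambda^2N^{1-\gamma}u$ and $\beta(t-jh)=\Lambda^2N^{-\gamma}u(u-2\pi Mj)$. So Eq. (3) is exactly Eqs. (132)-(133) of Ref. [1].

Throughout, $\min(t,N)$ is large, and constants in $O(\cdot)$ and $\lesssim$ depend only on the quantities fixed in the theorem. The choice of $\kappa$ gives

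$$1/t\le w^8,\qquad 1/N\le w^8,\qquad N\sigma\lesssim w^8.$$

Also, $h$ is of order $M$. We abbreviate

$$\varepsilon=w^{1/4},\qquad \ell=\min(t,h),\qquad L=\log t .$$

## 3 Construction of the spectral form factor

### 3.1 Correlation functions

Hold $A$ fixed, with distinct eigenvalues $a_1,\dots,a_N$. Let $\Delta$ be the Vandermonde determinant and $\xi$ a standard Gaussian vector. The classical formula for the eigenvalues $E$ of $A+V$ [7,8,9] states that, for bounded symmetric $\Psi$,

$$\mathbb E_V\Psi(E)=\frac{\mathbb E\big[(\Delta\Psi)(a+\sqrt\sigma\,\xi)\big]}{\Delta(a)}.$$

Complete the square and use that $\Delta$ is harmonic. A term $e^{ik\cdot E}$ in $\Psi$ then contributes $e^{ik\cdot a-\sigma|k|^2/2}\Delta(a+i\sigma k)/\Delta(a)$.

Define

$$B_t(z)=\prod_{j=1}^N\frac{z+i\sigma t/2-a_j}{z-i\sigma t/2-a_j},\qquad r_k(t)=\frac1{i\sigma t}\operatorname*{Res}_{z=a_k+i\sigma t/2}e^{itz}B_t(z).$$

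For $t_1,t_2>0$ put $\beta_i=\sigma t_i$ and $\delta=(\beta_1-\beta_2)/2$. Denote the poles of $B_{t_1}$ and $B_{-t_2}$ by $z_k=a_k+i\beta_1/2$ and $z_l'=a_l-i\beta_2/2$. Writing out the ratios of Vandermonde determinants gives

$$\mathbb E_V\operatorname{tr}e^{itH}=\sum_kr_k(t), \tag{4}$$

$$\mathbb E_V\sum_{k\ne l}e^{it_1E_k-it_2E_l}=\sum_{k,l}r_k(t_1)r_l(-t_2)\Big[1+\frac{\beta_1\beta_2}{(z_k-z_l')^2+\delta^2}\Big]. \tag{5}$$

The terms $k=l$ may be included on the right because the bracket vanishes there.

Let $z$ and $z'$ run from left to right along the lines $\operatorname{Im}z=-q/2$ and $\operatorname{Im}z'=q/2$. Set $s=i(z-z')$, so that $\operatorname{Re}s=q$. We claim that if $0<|\delta|<\min(q,\beta_1/4)$, then

$$\mathbb E_V\operatorname{tr}e^{it_1H}=-\frac1{2\pi\beta_1}\int dz\,e^{it_1z}\big(B_{t_1}(z)-1\big), \tag{6}$$

$$\operatorname{Cov}_V\big(\operatorname{tr}e^{it_1H},\operatorname{tr}e^{it_2H}\big)=\frac1{4\pi^2}\int dz'\!\int dz\,e^{it_1z-it_2z'}\,\frac{1-B_{t_1}(z)B_{-t_2}(z')}{s^2-\delta^2}. \tag{7}$$

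Here the second argument of the covariance is conjugated.

Equation (6) follows from Eq. (4) by closing the contour upward. For Eq. (7), Cauchy's theorem lets us take $q=2|\delta|$. Close the $z$ contour upward. There are two kinds of poles.

*The poles $z=z_k$.* Closing the $z'$ contour downward gives the part of Eq. (5) that comes from the second term in the bracket. This is the off-diagonal sum minus the product of the means.

*The poles $z=z'\pm i\delta$.* Put $v_\pm=z'\pm i\beta_1/2$. Factors cancel to give $B_{t_1}(z'\pm i\delta)B_{-t_2}(z')=B_{t_1-t_2}(v_\pm)$, so the residues are

$$\pm\frac{1}{2i\delta}\,e^{i(t_1-t_2)v_\pm}\big(B_{t_1-t_2}(v_\pm)-1\big).$$

With these signs, the lines traced by $v_\pm$ form a clockwise contour around the poles of $B_{t_1-t_2}$. By Eq. (4) they contribute $\mathbb E_V\operatorname{tr}e^{i(t_1-t_2)H}$, which is the diagonal sum. This proves Eq. (7).

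The residues also show that the inner integral is $c\,e^{i(t_1-t_2)z'}/z'+O(|z'|^{-2})$ at infinity. The outer integral is therefore improper, and it converges boundedly as $t_1$ and $t_2$ vary.

### 3.2 The filtered spectral form factor

Until the last part of Section 4.3 we assume $\beta\le w^2$. This excludes only times deep in the plateau. It implies $t\lesssim N^\gamma$, and hence $w\lesssim t^{-\kappa/\gamma}$.

Take $q=4/t$ if $\beta t\le2$, and $q=1/t$ otherwise. Then $|q-\beta|\ge(q+\beta)/3$, so

$$|s^2-\beta^2|\gtrsim R^2,\qquad R:=|s|+\beta. \tag{8}$$

Write $f(E)=\int\hat f(\omega)e^{i\omega E}d\omega$, where $\hat f$ is supported in $|\omega|\le1/w$, and put $t_i=t+\omega_i$. For all complex $|\omega_i|\le2/w$ we have $|\beta_i-\beta|\lesssim w\min(\beta,q)$. For a function $\Gamma(z,z',\omega_1,\omega_2)$ holomorphic on these discs, define

$$\mathcal I[\Gamma]=\frac1{4\pi^2}\iint dz\,dz'\iint d\omega_1\,d\omega_2\,\hat f(\omega_1)\overline{\hat f(\omega_2)}\,e^{it_1z-it_2z'}\,\Gamma .$$

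Integration by parts in $\omega_1$ and $\omega_2$, together with Cauchy's estimate, gives for every $k$

$$|\mathcal I[\Gamma]|\le C_k\iint\frac{\sup_{|\omega_i|\le2/w}|\Gamma|}{(1+|z-x|/w)^k(1+|z'-x|/w)^k}\,|dz|\,|dz'|. \tag{9}$$

Now integrate Eqs. (6) and (7) against the filter. By bounded convergence the $\omega$ integrals may be done first. The same integration by parts makes the remaining integrals absolutely convergent, uniformly in $A$, so we may average over $A$ inside them. The identity $\operatorname{Var}=\mathbb E_A\operatorname{Var}_V+\operatorname{Var}_A\mathbb E_V$ then gives the exact formula

$$\mathrm{SFF}(t,f)=\mathcal I[G],\qquad G=\frac{1-Z^P}{s^2-\delta^2}+\frac{Z^P-W^P}{\beta_1\beta_2}. \tag{10}$$

Here, with $B^{(1)}$ denoting the factor of $B$ that comes from one block,

$$Z=\mathbb E\big[B^{(1)}_{t_1}(z)B^{(1)}_{-t_2}(z')\big],\qquad W=\mathbb E\big[B^{(1)}_{t_1}(z)\big]\,\mathbb E\big[B^{(1)}_{-t_2}(z')\big].$$

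## 4 The block Rosenzweig-Porter model

### 4.1 The two-point generating function

Let $\chi$ be the characteristic polynomial of one block, with roots $a_1,\dots,a_M$, and put

$$m(y,v)=\mathbb E\big[\chi(y)/\chi(v)\big].$$

The joint law of the roots is proportional to $\Delta(a)^2\prod_jd\nu(a_j)$, where $d\nu=e^{-Ma^2/2}da$. Let $\pi_n$ be the monic orthogonal polynomials of $\nu$, and let $\mathcal K(y,a)=\sum_{n<M}\pi_n(y)\pi_n(a)/\|\pi_n\|^2$.

The error in the Lagrange interpolation of $y\mapsto1/(y-v)$ at the nodes $a_j$ is $\chi(y)/[(y-v)\chi(v)]$. Taking a Schur complement therefore gives

$$\det\begin{pmatrix}\pi_{n}(a_j)&\dfrac1{a_j-v_l}\\[2mm] \pi_{n}(y_i)&\dfrac1{y_i-v_l}\end{pmatrix}=\Delta(a)\det\Big[\frac{\chi(y_i)}{(y_i-v_l)\chi(v_l)}\Big]_{i,l=1}^k,$$

where $0\le n<M$ and $1\le j\le M$.

Multiply by $\Delta(a)$ and integrate. On the left, antisymmetry lets us replace this factor by $M!\prod_j\pi_{j-1}(a_j)$ and integrate row by row. After normalization the upper left block becomes the identity. A second Schur complement gives

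$$\mathbb E\det\Big[\frac{\chi(y_i)}{(y_i-v_l)\chi(v_l)}\Big]=\det\Big[\frac1{y_i-v_l}-\int\frac{\mathcal K(y_i,a)}{a-v_l}\,d\nu(a)\Big].$$

The case $k=1$ identifies the entries on the right. Since $\int\mathcal K(y,a)\,d\nu(a)=1$, we obtain

$$m(y,v)=\int\mathcal K(y,a)\,\frac{y-a}{v-a}\,d\nu(a), \tag{11}$$

$$\det\Big[\frac1{y_i-v_l}\Big]\;\mathbb E\prod_i\frac{\chi(y_i)}{\chi(v_i)}=\det\Big[\frac{m(y_i,v_l)}{y_i-v_l}\Big]. \tag{12}$$

Take $k=2$ and

$$y_1=z+\tfrac{i\beta_1}2,\quad v_1=z-\tfrac{i\beta_1}2,\quad y_2=z'-\tfrac{i\beta_2}2,\quad v_2=z'+\tfrac{i\beta_2}2.$$

Then $W=m(y_1,v_1)m(y_2,v_2)$. With $U=m(y_1,v_2)m(y_2,v_1)$, Eq. (12) reads

$$Z=\frac{(s^2-\delta^2)W-\beta_1\beta_2U}{s^2-\delta^2-\beta_1\beta_2}. \tag{13}$$

Near $x$, both $W$ and $U$ are close to simple exponentials. The Appendix deduces from Eq. (11) that, for $|z-x|,|z'-x|\le\sqrt w$ and complex $|\omega_i|\le2/w$,

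$$|W-e^{-h\beta}|\lesssim\varepsilon\min(1,h\beta),\qquad |U-e^{-hs}|\lesssim\varepsilon\ell|s|. \tag{14}$$

We therefore define

$$W_0=e^{-h\beta},\qquad Z_0(s)=\frac{s^2e^{-h\beta}-\beta^2e^{-hs}}{s^2-\beta^2},\qquad G_0(s)=\frac{1-Z_0^P}{s^2}+\frac{Z_0^P-W_0^P}{\beta^2}. \tag{15}$$

### 4.2 The spectral form factor

Rewrite $Z_0$ as

$$Z_0(s)=e^{-h\beta}+\frac{\beta}{s+\beta}\int_0^h\beta e^{-\beta r}e^{-s(h-r)}\,dr .$$

Let $Y$ and $Y'$ be independent exponential variables of rate $\beta$. Set $X=h-Y+Y'$ if $Y<h$, and $X=0$ otherwise. The last equation says that

$$Z_0(s)=\mathbb E\,e^{-sX}. \tag{16}$$

Let $S$ be the sum of $P$ independent copies of $X$. It vanishes with probability $W_0^P=e^{-\theta}$, and it has a continuous density $g$ on $(0,\infty)$. The Laplace transform of $r\mapsto\min(S,r)$ is $(1-e^{-sS})/s^2$. Hence $G_0$ is the Laplace transform of

$$F(r)=\mathbb E\min(S,r)+\frac{g(r)}{\beta^2}. \tag{17}$$

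Here $\beta=\sigma t$ stays fixed as $r$ varies. Fourier inversion in $z$ and $z'$ now gives

$$\mathcal I[G_0]=\int F(t+\omega)\,|\hat f(\omega)|^2\,d\omega. \tag{18}$$

The denominator in Eq. (2) equals $t_H\int|\hat f|^2$. So the limiting SFF should be $F(t)/t_H$, and we now check that this equals Eq. (3).

The binomial theorem gives

$$G_0=\frac1{s^2}-\frac{e^{-\theta}}{\beta^2}+\sum_{j=0}^P(-1)^j\binom Pje^{-\theta+jh\beta}e^{-jhs}\phi_j(s),\qquad \phi_j(s)=\frac{\beta^{2j-2}s^{2(P-1-j)}}{(s^2-\beta^2)^{P-1}} .$$

Expand each $\phi_j$ in partial fractions. The constant term of $\phi_0$ cancels $-e^{-\theta}/\beta^2$. The pole of $\phi_P$ at zero combines with $1/s^2$ to give $(1-e^{-t_Hs})/s^2$, which is the transform of $\min(r,t_H)$.

Only the principal parts at $\pm\beta$ remain. Since $\phi_j$ is even, their sum is the two-sided Laplace transform of $r\mapsto\operatorname{Res}_{s=-\beta}e^{s|r|}\phi_j(s)$ in the strip $|\operatorname{Re}s|<\beta$. Inverting on a line $0<\operatorname{Re}s<\beta$ yields

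$$F(t)=\min(t,t_H)+\sum_{j=0}^P(-1)^j\binom Pje^{-\theta+jh\beta}\operatorname*{Res}_{s=-\beta}e^{s|t-jh|}\phi_j(s).$$

Finally, the substitution $s=-\beta(1+2v)$ gives

$$\operatorname*{Res}_{s=-\beta}e^{sr}\phi_j(s)=-\frac{2e^{-\beta r}}{\beta}\operatorname*{Res}_{v=0}\frac{e^{-2\beta rv}(1+2v)^{2(P-1-j)}}{(4v(1+v))^{P-1}}=-\frac{2e^{-\beta r}}\beta\sum_{k=0}^{P-2}J(j,k)(-\beta r)^k .$$

Thus $F(t)=t_HK$ exactly.

### 4.3 The infinite matrix size limit

It remains to justify replacing $G$ by $G_0$, and $F(t+\omega)$ by $F(t)$. We measure all errors relative to $F(t)$, so that the ramp is resolved even where $K$ is small.

**The size of $F(t)$.** Expanding $Z_0$ at $s=0$ gives $\mathbb ES=t_H$ and $\operatorname{Var}S=2P(1-e^{-h\beta})/\beta^2\le2t_H/\beta$. By Cauchy-Schwarz,

$$\mathbb E\min(S,t)\ge\mathbb E\frac{St}{S+t}\ge\frac{t\,t_H}{t+t_H+2/\beta}. \tag{19}$$

The density of $X$ at $r>0$ is $\beta e^{-\beta\max(r,h)}\sinh(\beta\min(r,h))$. The event that exactly one copy of $X$ is nonzero therefore gives $g(t)/\beta^2\ge P\ell e^{-\theta-\beta t}$. It follows that

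$$F(t)\gtrsim\min(t,t_H)+P\ell e^{-\theta-\beta t},\qquad P\lesssim t^{1/\kappa}F(t). \tag{20}$$

The term $\min(t,t_H)$ comes from Eq. (19) if $\beta\max(t,t_H)\ge1$, and from the bound on $g$ otherwise. The bound on $P$ is trivial if $t\ge N^\kappa$. Otherwise it holds because $\theta$ and $\beta t$ are bounded.

**One block.** Suppose that $|z-x|,|z'-x|\le\sqrt w$. Put

$$D=\frac{Z-W}{\beta_1\beta_2}=\frac{W-U}{s^2-\delta^2-\beta_1\beta_2},\qquad D_0=\frac{e^{-h\beta}-e^{-hs}}{s^2-\beta^2}.$$

Equations (8) and (14), with $|s|\ge1/t$, give

$$|D_0|\lesssim\frac{\min(1,hR)}{R^2}\le\frac\ell R,\qquad |D-D_0|\lesssim\frac{\varepsilon\ell}R. \tag{21}$$

By Eq. (13), $1-Z$ is a combination of $1-W$ and $1-U$. The weights are $O(|s|^2/R^2)$ and $O(\beta^2/R^2)$, and each is within a factor $1+O(\varepsilon)$ of the corresponding weight in $Z_0$. Hence

$$|Z-Z_0|\lesssim\varepsilon\,\frac{|s|^2\min(1,h\beta)+\beta^2\ell|s|}{R^2}\lesssim\varepsilon\min(h\beta,\ell|s|). \tag{22}$$

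**Powers of $Z$.** Let $\mu=q\beta/(q+\beta)$. For $q>\beta$,

$$Z_0(q)=e^{-h\beta}\Big(1+\beta^2\,\frac{1-e^{-h(q-\beta)}}{q^2-\beta^2}\Big)\le e^{-h\beta}\Big(1+\frac{h\beta^2}{q+\beta}\Big)\le e^{-h\mu}.$$

The bound $Z_0(q)\le e^{-h\mu}$ also holds for $q<\beta$, by symmetry.

Now we use positivity. Equation (16) gives $|Z_0(s)|\le Z_0(q)$. Cauchy-Schwarz bounds $|Z|$ by the geometric mean of two of its values with $z'=\bar z$ and $\omega_2=\bar\omega_1$. At such points $s=q$, so Eq. (22) gives $|Z|\le e^{-h\mu}+O(\varepsilon\min(1,h\mu))$. Set

$$\alpha=\max\big(\tfrac12,\;e^{-(1-1/L)h\mu}\big).$$

Since $\varepsilon L\to0$ and $\mu\le\beta$, there is a constant $c>0$ such that

$$|Z|,|Z_0|\le\alpha,\qquad |W|,W_0\le\alpha\big(1-c\min(1,h\beta)/L\big). \tag{23}$$

We claim that

$$P\ell\alpha^P\lesssim L^2F(t). \tag{24}$$

If $\alpha=1/2$, the left side is at most $\ell$. If $t\ge t_H/L^2$, it is at most $t_H$. Equation (20) settles both cases. Otherwise $\beta t\le\theta/L^2$, and so

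$$\alpha^P\le\exp\Big(-\frac{(1-1/L)\,\theta}{1+\theta/L^2}\Big).$$

Fix a large constant $C$. For $\theta\le CL$ the right side is $O(e^{-\theta-\beta t})$, and for $\theta>CL$ it is at most $t^{-C/2}$. The two bounds in Eq. (20) settle these two cases.

**Comparison near $x$.** Since $|s|\ge1/t$, we have $|1-Z_0^P|\le\mathbb E\min(2,|s|S)\le2|s|F(t)$. Together with Eqs. (22)-(24), this shows that the first terms of $G$ and $G_0$ differ by $O(\varepsilon L^2F(t)/|s|)$.

The second term of $G$ is $D\sum_{j+k=P-1}Z^jW^k$, and likewise for $G_0$. Telescope each product and sum the geometric series allowed by Eq. (23). The difference is at most a constant times

$$P\alpha^P\Big(|D-D_0|+L\,|D_0|\,\frac{|Z-Z_0|+|W-W_0|}{\min(1,h\beta)}\Big)\lesssim\frac{\varepsilon L\,P\ell\alpha^P}{R}.$$

For the last step when $h\beta\le1$, bound the numerator by $O(\varepsilon h\beta)$ and $|D_0|$ by $O(\ell/R)$. When $h\beta>1$, bound them by $O(\varepsilon\ell R)$ and $O(R^{-2})$. By Eq. (24) we conclude that

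$$|G-G_0|\lesssim\frac{\varepsilon L^3F(t)}{|s|}. \tag{25}$$

**Comparison away from $x$.** For any $z$ on the contour,

$$|z+i\beta_1/2-a|^2-|z-i\beta_1/2-a|^2=-2\operatorname{Re}(z-a)\operatorname{Im}\beta_1-q\operatorname{Re}\beta_1 .$$

A factor of $B_{t_1}(z)$ can therefore exceed one in modulus only if $|\operatorname{Re}z-a|\gtrsim w$, and then only by $O(\sigma/w^2)$. Since $N\sigma\lesssim w^8$, every product of these factors is $O(1)$. It follows that $|\partial B_{t_1}/\partial a_j|\lesssim\beta t^2$.

The Gaussian Poincaré inequality [15] for $A$ reads $\operatorname{Var}B\le M^{-1}\sum_j\mathbb E|\partial B/\partial a_j|^2$. It gives $\operatorname{Var}B_{t_1}(z)\lesssim P\beta^2t^4$, and the same holds for $B_{-t_2}(z')$. As $Z^P-W^P$ is a covariance, $|G|\lesssim Pt^4$ everywhere. The function $G_0$ obeys the same bound, by Eq. (16) and the bound on $D_0$.

Now apply Eq. (9) to $G-G_0$. The region near $x$ contributes $O(w\varepsilon L^4F(t))$ by Eq. (25). The rest contributes $O(w^{k/2}Pt^4)$, which is smaller for large $k$ by Eq. (20). Hence

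$$\mathrm{SFF}(t,f)=\mathcal I[G_0]+O\big(w\varepsilon L^4F(t)\big). \tag{26}$$

**Removing the time average.** On the whole line $\operatorname{Re}s=q$, Eqs. (21) and (24) give

$$G_0'(s)=\frac{PZ_0^{P-1}(he^{-hs}-2sD_0)}{s^2}-\frac{2(1-Z_0^P)}{s^3}=O\Big(\frac{L^2F(t)}{|s|^2}\Big).$$

The function $-G_0'$ is the Laplace transform of $rF(r)$. So for $|\omega|\le1/w$,

$$|(t+\omega)F(t+\omega)-tF(t)|\lesssim L^2F(t)\int\frac{\min(1,|s|/w)}{|s|^2}\,|ds|\lesssim\frac{L^3F(t)}w .$$

Thus $F(t+\omega)=F(t)(1+O(w))$. Since $\int|f|^2$ is of order $w$, Eqs. (18) and (26) give $K_N=K(1+O(\varepsilon L^4))$. As $\varepsilon L^4\lesssim w^{1/5}$, this proves the theorem for $\beta\le w^2$.

**The far plateau.** Suppose that $\beta>w^2$. Then $t=\beta/\sigma\gtrsim N/w^6$ and $\beta t\gtrsim N/w^4$.

Write the residue sums (4) and (5) as integrals around the unions of discs of radius $\beta/4$ centered at the poles. On these contours each factor of $B$ is at most $6$ in modulus, and each exponential is at most $e^{-\beta t/5}$. Both sums are therefore $O(C^Ne^{-\beta t/5})$. Only the diagonal sum survives:

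$$\mathrm{SFF}(t,f)=\mathbb E\operatorname{tr}|f|^2(H)+O(e^{-N}).$$

The Hoffman-Wielandt inequality [15] says that $\sum_k(E_k-a_k)^2\le\operatorname{tr}V^2$ for ordered eigenvalues. Replacing $H$ by $A$ thus costs $O(N\sqrt{N\sigma}/w)=O(Nw^3)$. The Appendix shows that $p=p(x)(1+O(\varepsilon))$ within $\sqrt w$ of $x$. Since $f_0$ decays rapidly, $K_N=1+O(\varepsilon)$.

On the other hand, conditional on $S>0$, the variable $S$ has an independent exponential summand of rate $\beta$. Hence $g\le\beta$. With Eq. (19) and $\mathbb ES=t_H$, this gives $K=F(t)/t_H=1+O(w^6)$. The proof is complete. ∎

## 5 Conclusion

For $\gamma>1$ and large times, the windowed SFF of the BRP model at a bulk energy is asymptotic to

$$\frac1{t_H}\Big(\mathbb E\min(S,t)+\frac{g(t)}{\beta^2}\Big),$$

where $S$ is a sum of one random time from each block and $g$ is its density on $(0,\infty)$. The first term comes from the fluctuations of the coupling, and the second from those of the blocks. The probability $e^{-\theta}$ that $S$ vanishes is the exponential factor in the crossover found in Ref. [1]. The alternating double sum in Eq. (3) is the binomial expansion of these two nonnegative terms.

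## Appendix

Here we prove Eq. (14).

**A single ratio.** Let $\Theta(y)=\frac12\int_x^y\sqrt{4-a^2}\,da$. We show that $m$, restricted to $\operatorname{Im}v<0$, extends to an entire function. We also show that on a fixed disc about $x$, uniformly in $M$, this extension satisfies

$$m(y,v)=e^{M(y^2-v^2)/4-iM\Theta(v)}\Big[\big(1+O(y-v)\big)e^{iM\Theta(y)}+O(y-v)\,e^{-iM\Theta(y)}\Big]. \tag{27}$$

For $\operatorname{Im}v>0$ one replaces $i$ by $-i$. This is a form of the Plancherel-Rotach asymptotics [16].

By Rodrigues' formula, $\pi_n(a)e^{-Ma^2/2}$ is a multiple of $I_n^+(a)+I_n^-(a)$, with a coefficient independent of $n$, where

$$I_n^\pm(a)=\int_{\pm r>0}(ir)^ne^{-Mr^2/2-iMra}\,dr .$$

A Cauchy transform at $\operatorname{Im}v<0$ keeps only $I_n^+$. The Christoffel-Darboux formula says that $(y-a)\mathcal K(y,a)$ is a multiple of $\pi_M(y)\pi_{M-1}(a)-\pi_{M-1}(y)\pi_M(a)$. So Eq. (11) becomes

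$$m(y,v)=C_Me^{My^2/2}\sum_\pm\big[I_M^\pm(y)I_{M-1}^+(v)-I_{M-1}^\pm(y)I_M^+(v)\big], \tag{28}$$

which is entire. Since $m(v,v)=1$, Eq. (27) is immediate for bounded $M$.

For large $M$, the phase $\log r-r^2/2-iry$ has nondegenerate saddle points $r_\pm=(-iy\pm\sqrt{4-y^2})/2$. Integrate $I^+$ along the segment from $0$ to $r_+$, and then horizontally to infinity. For real $y$ put $c=\operatorname{Re}r_+>0$. Relative to its value at the saddle, the real part of the phase is:

- at most $-c^2(1-\tau)^2$ at $r=\tau r_+$, for $0<\tau\le1$;
- equal to $\frac12[\log(1+2c\tau+\tau^2)-2c\tau-\tau^2]$ at $r=r_++\tau$, for $\tau\ge0$.

The maximum is strict and nondegenerate, and this persists for complex $y$ near $x$. The integral $I^-$ is the mirror image. Laplace's method gives, for $n=M-1,M$,

$$I_n^\pm(y)=C_M'\,e^{-My^2/4\mp iM\Theta(y)}\,c_n^\pm(y).$$

The amplitudes $c_n^\pm$ are holomorphic and bounded above and below in modulus, and $c_M^\pm/c_{M-1}^\pm\to ir_\pm$.

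At $y=v$ the $+$ term in Eq. (28) vanishes. The amplitude of the $-$ term stays away from zero, because $r_+\ne r_-$. The condition $m(v,v)=1$ therefore bounds the overall constant and makes the $-$ term equal to one at $y=v$. Cauchy's estimate now gives Eq. (27).

For real $a$ we have $\partial_ym(a,a)=\mathbb E\operatorname{tr}(a-i0-A^{(1)})^{-1}$, whose imaginary part is $\pi Mp(a)$. This connects Eq. (27) with $h$ in both cases below.

**Blocks with $M\ge1/\varepsilon$.** Equation (27) gives $\pi p=\Theta'+O(1/M)$. Within $O(\sqrt w)$ of $x$ we therefore have $p=p(x)(1+O(\varepsilon))$ and $M\Theta'=\frac h2(1+O(\varepsilon))$.

By Eq. (27), each of $W$ and $U$ equals $\mathcal E=e^{iM(\beta_1z-\beta_2z')/2}$ times a combination of the four products

$$e^{iM(\pm\Theta(y_1)-\Theta(v_1))}\cdot e^{-iM(\pm\Theta(y_2)-\Theta(v_2))}.$$

A factor with the $+$ sign equals $e^{-h\beta(1+O(\varepsilon))/2}$. A factor with the $-$ sign has modulus $e^{-hq(1+O(\varepsilon))/2}$. To see this, use $|e^{-iM\Theta(y_1)}|=|e^{iM\Theta(\bar y_1)}|$ and $\bar y_1-v_1=iq(1+O(\varepsilon))$. In particular, all four products have modulus at most one.

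In $W$ the $(+,+)$ product has coefficient $1+O(\beta)$, and the others have coefficient $O(\beta)$. In $U$ the $(-,-)$ product has coefficient $1+O(s)$, and the others have coefficient $O(s)$. The exponent of the $(-,-)$ product is $-hs(1+O(\varepsilon))$, because $y_1-v_2=-i(s-\delta)$ and $y_2-v_1=i(s+\delta)$.

Finally, $\log\mathcal E=M\beta s/2+O(M\sigma/w)$ has bounded real part and is $O(\varepsilon h\min(\beta,|s|))$. Therefore

$$|W-e^{-h\beta}|\lesssim\varepsilon h\beta e^{-h\beta/2}+\beta,\qquad |U-e^{-hs}|\lesssim\varepsilon h|s|e^{-hq/2}+|s| .$$

Since $\beta\le\varepsilon$, $1/\ell\lesssim\varepsilon$ and $he^{-hq/2}\lesssim\ell$, Eq. (14) follows.

**Blocks with $M<1/\varepsilon$.** By Eq. (27), $m$ is bounded when $y$ and $v$ are within $c/M$ of $x$, for a small constant $c$. Put $\mathcal G=\partial_ym(x,x)$, so that $\mathcal G=O(M)$ and $\operatorname{Im}\mathcal G=h/2$. Since $M\sqrt w\le\varepsilon$, Cauchy's estimate gives

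$$m(y,v)=1+(y-v)\big(\mathcal G+O(\varepsilon M)\big)$$

within $O(\sqrt w)$ of $x$. For $\operatorname{Im}v>0$, replace $\mathcal G$ by $\bar{\mathcal G}$. Again $p=p(x)(1+O(\varepsilon))$ in this range. Multiplying two such expressions gives

$$W=1-h\beta(1+O(\varepsilon)),\qquad U=1-hs(1+O(\varepsilon)).$$

Here $\ell=h$, and both $h\beta$ and $h|s|$ are $O(\varepsilon)$. So Eq. (14) holds in this case too.
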